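# Localized Matching: Optimal Learning of Monotone Single Index Models Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning $\mathbb E[Y\mid X]=\psi(\theta^{*\top}X)$ from $n$ examples in $\mathbb R^d$, when the law of $X$ is unknown and the link $\psi$ is only known to be nondecreasing. Existing polynomial-time guarantees need an elliptically symmetric or known design, or else a Lipschitz or smooth link. We propose *localized matching*, which compares observations having nearly equal projections on the current guess and runs in nearly linear time. For every monotone link with nonvanishing signal, and for a class of designs that includes all isotropic log-concave laws, it estimates $\theta^*$ at the minimax rate $\sqrt{d/n}$. A reweighted version attains the rate $d/n$ when the link jumps and, for designs with regular tails, the minimax prediction risk $d/n+n^{-2/3}$, both up to logarithms. For binary responses, one further step is semiparametrically efficient under a first-order integrability condition on the link, with no smoothness of the design. In contrast, we show that the worst-case index error of least squares is at least of order $n^{-1/3}$.

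## 1 Introduction

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times[0,1]$, $d\ge2$, satisfying
$$\mathbb E[Y\mid X]=\psi(U),\qquad U=\theta^{*\top}X,\tag{1}$$
where the unit vector $\theta^*$, the nondecreasing link $\psi:\mathbb R\to[0,1]$ and the law of $X$ are all unknown. We wish to make both $\|\hat\theta-\theta^*\|$ and the risk $\mathcal R(\hat\psi,\hat\theta)=\mathbb E_X\{\hat\psi(\hat\theta^\top X)-\psi(U)\}^2$ small.

The difficulty is that the best link changes with the candidate direction. Least squares refits it for every direction. Balabdaoui, Durot and Jankowski (2019) proved an $n^{-1/3}$ rate for the resulting index estimate. They noted that they knew no efficient algorithm for computing it, and that the exponent might be an artifact of their proof. The Isotron and its descendants are efficient, but assume a Lipschitz link and have slower-than-parametric guarantees (Kalai and Sastry, 2009; Kakade et al., 2011; Dai et al., 2022). Linear regression attains $\sqrt{d/n}$ for Gaussian designs, but is inconsistent for general ones.

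This leaves open whether (1) can be learned at the optimal rates in polynomial time, with an unknown non-Gaussian design and no smoothness. We show that it can, under density bounds on two-dimensional projections of $X$ and a lower bound on the signal.

- **Index.** Error $O(\sqrt{d/n})$ is attainable in nearly linear time (Theorem 1).
- **Prediction.** Reweighting gives index error $\tilde O(d/n)$ if the link jumps. It gives risk $\tilde O(d/n+n^{-2/3})$ whether or not it does, up to a tail term (Theorem 2). To our knowledge, this risk bound is new for polynomial-time algorithms even with Gaussian $X$.
- **Efficiency.** For binary $Y$ in fixed dimension, we attain the semiparametric variance bound (Theorem 3).
- **Least squares.** Its cube-root rate cannot be improved uniformly over the model (Theorem 4).

Section 7 gives a fuller comparison with earlier work.

### 1.1 Motivating Example: Binary Choice

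Let $Y=\mathbb I[\theta^{*\top}X\ge\xi]$, where $\xi$ is independent of $X$ and has an unknown distribution function $\psi$ (Cosslett, 1983). Logistic and probit regression, current status regression, and halfspaces with random classification noise are special cases. They behave very differently. An angular error $\rho$ costs risk of order $\rho^2$ with a logistic link and of order $\rho$ with a step link. So even a $\sqrt{d/n}$-accurate direction can give risk $\sqrt{d/n}$. An optimal learner has to discover where the link is steep and exploit it.

**Notation.** For a unit vector $a$, let $P_a=I_d-aa^\top$. We take $\psi$ right-continuous and write $d\psi$ for its Stieltjes measure. The letters $c,C$ denote positive universal constants. With $K\ge2$ as in Assumption 1, $x\lesssim y$ means $x\le K^Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$. A superscript $+$ on a matrix denotes the pseudoinverse.

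## 2 Method

### 2.1 Motivation

Given a guess $a$, consider the vector $\mathbb E\operatorname{Cov}(Y,X\mid a^\top X)$. It is orthogonal to $a$, and its inner product with $\theta^*$ is
$$\mathbb E\operatorname{Cov}(\psi(U),U\mid a^\top X)\ge0.$$
Monotonicity alone therefore makes it point toward $\theta^*$, and this remains true if we insert any nonnegative weight $w(a^\top X)$.

This vector involves $\mathbb E[X\mid a^\top X]$, which cannot be learned at any fixed rate without smoothness. We avoid learning it by comparing observations within narrow bins of $a^\top X$. The resulting bias is controlled by the total variation of $\psi$, which is at most one. Our three estimators use the same statistic with different weights.

### 2.2 The Localized Matching Meta-Algorithm

**Definition 1 (Matched score).** Given a unit vector $a$, a width $\eta$, a weight $w$ and a batch of $m\ge2$ observations, assign observation $i$ to bin $b=\lfloor a^\top X_i/\eta\rfloor$. With $\bar X_b,\bar Y_b$ the bin averages, set
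$$G=\frac1m\sum_b w(b\eta)\sum_{i\in b}(Y_i-\bar Y_b)\,P_a(X_i-\bar X_b).$$

Fix $\epsilon=K^{-C_0}$ for a large universal $C_0$, and let $M=\lceil\epsilon^{-3}\rceil$.

**Definition 2 (Halving).** The routine $\mathrm{Halve}(a,\delta,w,m,r)$ sets $\eta=\epsilon^2\delta$, repeats the following $M$ times, and returns $a$.

1. Compute $r$ copies of $G$ at the current $a$, on fresh batches of size $m$.
2. Let $\bar G$ be the copy at the center of the smallest ball that is centered at a copy and contains more than half of the copies.
3. If $\bar G\ne0$, replace $a$ by the normalization of $a+\epsilon^2\delta\,\bar G/\|\bar G\|$.

**Definition 3 (Index estimator).** Using half of the data, let $a_0$ be the normalization of $\sum_i(Y_{2i}-Y_{2i-1})(X_{2i}-X_{2i-1})$, or any unit vector if this sum vanishes. For $k=0,\dots,L-1$, set $\delta_k=2^{1/2-k}$ and
$$a_{k+1}=\mathrm{Halve}\big(a_k,\ \delta_k,\ 1,\ \lceil\epsilon^{-6}d/\delta_k^2\rceil,\ M2^{L-k}\big).$$
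Here $L\ge0$ is the largest integer for which the other half of the data suffices. Return $\hat\theta=a_L$.

## 3 Theoretical Analysis

For a unit vector $v\perp\theta^*$, let $p_v$ be the density of $(U,v^\top X)$.

**Assumption 1 (Design).** There are $K\ge2$, an interval $J$, and a function $\varphi:\mathbb R\to(0,1]$ with $K$-Lipschitz logarithm, such that for every such $v$:

i. $p_v(u,z)\le K\varphi(u)e^{-\|(u,z)\|/K}$ everywhere.

ii. For each $t\in J$, we have $p_v\ge\varphi(t)/K$ on a disc of radius $1/K$ centered at some point $(t,z)$ of norm at most $K$.

**Assumption 2 (Signal).** $\int_J\varphi\,d\psi\ge1/K$.

The basic case is $\varphi\equiv1$. A general $\varphi$ lets $J$ extend far into the tails. Neither the design density, the link nor the noise variance needs to be continuous. The algorithms are given $K$, and in Section 4 also $J$. They do not use $\varphi$.

**Remark 1 (Examples).** Suppose $\operatorname{Var}\psi(U)\ge\lambda>0$. Appendix A.5 verifies both assumptions in the following cases.

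(a) $X$ is isotropic log-concave. Then $K$ is polynomial in $1/\lambda$.

(b) $X$ is centered with density $e^{-\Psi}$, where the eigenvalues of $\nabla^2\Psi$ lie between two positive constants. Then $K=O(\sqrt{\log n})$ for fixed $\lambda$, and $J$ can be chosen so that the tail term in Theorem 2 is at most $1/n$.

In both cases $K$ is free of $d$. The density may also be multiplied by any measurable function lying between two positive constants.

**Theorem 1 (Optimal index estimation).** *Under Assumptions 1 and 2, the estimator in Definition 3 uses $O(n(d+\log n))$ arithmetic operations and satisfies, for all $x\ge1$,*
$$\mathbb P\Big(\|\hat\theta-\theta^*\|>K^Cx\sqrt{d/n}\Big)\le3e^{-x}.$$

**Remark 2 (Optimality).** Standard lower bounds already hold for Gaussian $X$ and binary $Y$. A spherical cap of radius $\rho$ contains exponentially many in $d$ directions that are $c\rho$-separated. Their per-observation Kullback–Leibler divergences are $O(\rho^2)$ for the logistic link, and $O(\rho)$ for a step from $1/4$ to $3/4$. For $n\ge Cd$, Fano's inequality then gives index error $\Omega(\sqrt{d/n})$ and risk $\Omega(d/n)$ for the first link, and index error $\Omega(d/n)$ for the second. When $\theta^*$ is known and $\psi$ is not, the minimax risk has order $n^{-2/3}$ (Yang and Barron, 1999).

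## 4 Adaptation to Jumps and Optimal Prediction

We now learn the weights, refining them each time the direction improves. Let $n\ge3$, $\ell=K\log n$ and $\Gamma=\ell^{C_1}$, where the universal constant $C_1$ is large compared with $C_0$. Let $J^-=\{t:\operatorname{dist}(t,J^c)\ge1/K\}$.

**Definition 4 (Adaptive estimator).** Apply Definition 3 to a third of the data to get $a$. Set $\delta=\Gamma\sqrt{d/n}$ and $m=\lfloor n/\Gamma\rfloor$. Using the second third, repeat:

1. Set $h=\ell^2\delta$, and stop if $h\le1/n$.
2. On a fresh batch of size $m$, compute the count $N_j$ and mean response $\hat\mu_j$ in each cell $\{a^\top X\in[jh,(j+1)h)\}$. Put $\hat N_j=\min(N_{j-2},N_{j+2})$ and $\hat D_j=\hat\mu_{j+2}-\hat\mu_{j-2}$.
3. Call $j$ *eligible* if $\operatorname{dist}(jh,J^c)\ge1/(2K)$. Let $\mathcal S$ consist of the eligible $j$ with $\hat N_j\ge1$ and $\hat D_j\ge(\Gamma/\hat N_j)^{1/2}$. Stop if $\sum_{j\in\mathcal S}\hat N_j\hat D_j^2<\Gamma d$.
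4. Set $w(t)=\sum_{j\in\mathcal S}\hat D_je^{-|t-jh|/h}$. Replace $a$ by $\mathrm{Halve}(a,\delta,w,m,\lceil16\log n\rceil)$ and $\delta$ by $\delta/2$.

Return $\hat\theta=a$ and the isotonic regression $\hat\psi:\mathbb R\to[0,1]$ of $Y$ on $\hat\theta^\top X$ in the last third.

The weights can be evaluated by two sweeps over the sorted bins, so the running time is at most $\ell^Cnd$.

**Theorem 2 (Adaptation and prediction).** *Under Assumptions 1 and 2, with probability at least $1-1/n$, the error $\rho=\|\hat\theta-\theta^*\|$ satisfies $\rho\le\ell^C\sqrt{d/n}$ and*
$$\sup_{t\in J^-}\ \rho\,\varphi(t)\{\psi(t+\rho)-\psi(t-\rho)\}^2\le\ell^C\,\frac dn.\tag2$$
*On the same event,*
$$\mathcal R(\hat\psi,\hat\theta)\le\ell^C\Big(\frac dn+n^{-2/3}\Big)+\mathbb P(U\notin J^-).\tag3$$
*The last term can be dropped if $\psi$ is $K$-Lipschitz within distance $1/K$ of the complement of $J^-$.*

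A jump of size $\Delta$ at $t\in J^-$ thus gives $\rho\le\ell^Cd/(n\Delta^2\varphi(t))$. A fixed cusp of exponent $\alpha<1/2$ gives the rate $(d/n)^{1/(1+2\alpha)}$ up to logarithms. The algorithm is not told whether or where such features occur. For the designs of Remark 1(b), the bound (3) is minimax up to logarithms.

**Remark 3 (The signal condition).** Some condition like Assumption 2 appears necessary for (3). For noisy Gaussian halfspaces whose threshold lies far in the tail, efficient statistical query algorithms cannot attain the information-theoretic sample complexity (Diakonikolas et al., 2023).

## 5 Efficient Estimation and Inference

Now let $Y$ be binary and write $\sigma^2=\psi(1-\psi)$. With the convention $0/0=0$, the efficient score and information are (Cosslett, 1987; Groeneboom and Hendrickx, 2018)
$$S^*=\frac{\psi'(U)}{\sigma^2(U)}\{Y-\psi(U)\}\{X-\mathbb E[X\mid U]\},\qquad\mathcal I=\mathbb E\,S^*S^{*\top}.$$

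**Definition 5 (Efficient estimator).** Set $h=n^{-1/8}$, $\nu=n^{-1/3}$ and $\eta=n^{-3/4}$. Split the data into halves, and split the first half again.

1. On the first quarter, compute $a$ by Definition 3.
2. On the second quarter, compute $\hat\mu_j$ and $\hat N_j$ as in Definition 4. For $t\in[jh,(j+1)h)$ with $\hat N_j\ge n^{3/4}$, set
$$\mu^+=\min(1,\hat\mu_{j+2}+\nu),\qquad\mu^-=\max(0,\hat\mu_{j-2}-\nu),$$
$$\hat\sigma^2(t)=\mu^+(1-\mu^-),\qquad w(t)=\frac{\mu^+-\mu^-}{4h\,\hat\sigma^2(t)}.$$
For all other $t$, set $w(t)=\hat\sigma(t)=0$.
3. On the second half, of size $m$, compute $G$ and
$$\hat{\mathcal I}=\frac1m\sum_b(w\hat\sigma)^2(b\eta)\sum_{i\in b}P_a(X_i-\bar X_b)(X_i-\bar X_b)^\top P_a.$$
Put $\tilde\theta=a+\hat{\mathcal I}^+G$.

Repeat with the halves exchanged. Let $\hat\theta$ be the normalized average of the two values of $\tilde\theta$.

**Theorem 3 (Efficiency).** *Fix a distribution satisfying Assumptions 1 and 2, with $Y\in\{0,1\}$ and with $X$ bounded and having a Lebesgue density. Suppose $\psi$ is absolutely continuous and $\int\psi'^2/\sigma^2\,du<\infty$. Then*
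$$\sqrt n(\hat\theta-\theta^*)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I^+S_i^*+o_{\mathbb P}(1)\rightsquigarrow\mathcal N(0,\mathcal I^+),$$
*and $\hat{\mathcal I}^+\to\mathcal I^+$ in probability.*

Wald intervals based on $\hat{\mathcal I}^+/n$ are therefore asymptotically valid for contrasts not parallel to $\theta^*$. The link may reach $0$ and $1$, its derivative may be unbounded, and $\mathbb E[X\mid U]$ may be discontinuous.

## 6 Comparison with Least Squares

Let $\hat\theta_{\rm LS}$ minimize $\min_F\sum_i\{Y_i-F(\theta^\top X_i)\}^2$ over unit vectors $\theta$, where $F$ ranges over nondecreasing functions.

**Theorem 4 (The cube-root rate is attained).** *There are a design on $[-1,1]^2$ with density bounded above and below, a link that is linear on its range, and a constant $c>0$ with the following property. Assumptions 1 and 2 hold. For every large $n$, there is a conditional law of $Y\in[0,1]$ satisfying (1) under which, with probability at least $3/4$, every minimizer has*
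$$\|\hat\theta_{\rm LS}-\theta^*\|\ge cn^{-1/3}.$$

Least squares prefers a slightly wrong direction along which the noise is easier to overfit. On the same distributions, Theorem 1 gives error $O_{\mathbb P}(n^{-1/2})$. The noise law depends on $n$, so this is a worst-case statement and does not concern a fixed distribution.

## 7 Related Literature

**Efficient algorithms.** For Lipschitz links, Kakade et al. (2011) obtain risk $\tilde O((d/n)^{1/3})$ without density assumptions, and Dai et al. (2022) obtain index error of order $n^{-1/3}$, up to logarithms, in sparse models. Zarifis et al. (2024) treat agnostic noise for a class of Lipschitz links. Wang et al. (2025) treat agnostic noise for general monotone links under Gaussian designs, without minimax rates. The linear estimator relies on elliptical symmetry (Brillinger, 1983; Plan et al., 2017). Khan et al. (2021) analyze iterative kernel and sieve methods under smoothness.

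**Root-$n$ and efficient estimation.** Rank estimators attain $\sqrt{d/n}$ under regularity conditions, but maximize a discontinuous objective (Han, 1987; Fan et al., 2020). Score estimators are root-$n$ consistent in fixed dimension for smooth links and designs (Groeneboom and Hendrickx, 2018; Balabdaoui and Groeneboom, 2021). The efficient or nearly efficient estimators of Klein and Spady (1993), Murphy et al. (1999), and Groeneboom and Hendrickx (2018) require several derivatives of both the link and the design's conditional moments or densities.

**Techniques.** Differencing observations matched on an index is classical (Ahn and Powell, 1993). The closest precursor of our unweighted update is the globally stable, kernel-weighted pairwise update of Chen et al. (2026), studied for smooth models in fixed dimension. Shrinking bands, and conditions on two-dimensional marginals, come from halfspace learning (Awasthi et al., 2017; Diakonikolas et al., 2020). Definition 4 extends such bands to an unknown number of thresholds with unknown locations and heights. Step 2 of Definition 2 is the generalized median analyzed by Hsu and Sabato (2016). Definition 5 combines split-sample one-step estimation (Schick, 1986) with the three-way split of Kallus et al. (2019), in which a parameter-dependent nuisance is fitted at an independent pilot estimate.

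## 8 Conclusion

Monotonicity is enough to learn a single index model at the optimal rates in nearly linear time, for broad classes of unknown designs. Our analysis assumes that (1) holds exactly, and we have not optimized the powers of $K$ and $\log n$. Theorems 2 and 3 use different second stages. Combining them in one estimator, and removing the tail term in (3) for all log-concave designs, remain open.

## Appendix A: Proofs

### A.1 Proofs for Section 3

Fix $a,\eta,w$. Write $\rho=\|a-\theta^*\|$, $T=a^\top X$, $\underline T=\eta\lfloor T/\eta\rfloor$ and $w_b=w(b\eta)$. Let $p_b$, $N_b$ and $\operatorname{Cov}_b$ denote the probability, sample count and conditional covariance of bin $b$. Let $f$ be the density of $U$.

Given the counts, the observations in a bin are independent draws from its conditional law. Hence
$$g:=\mathbb EG=\sum_bw_bq_b\operatorname{Cov}_b(\psi(U),P_aX),\qquad q_b=\mathbb E(N_b-1)_+/m.\tag4$$
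Since $\max\{N-1,\ N\mathbb I[N\ge2]/2\}\le(N-1)_+\le N$,
$$\max\Big\{1-\frac1{mp_b},\ \frac{1-e^{-mp_b/2}}2\Big\}\le\frac{q_b}{p_b}\le1.\tag5$$
Adding $(X,Y)$ to a bin that holds $N$ other observations, with averages $\bar X,\bar Y$, changes $mG$ by
$$\Xi=w(\underline T)\frac N{N+1}(Y-\bar Y)P_a(X-\bar X),\tag6$$
which is zero if $N=0$. We use the Efron–Stein inequality coordinatewise in the form $\operatorname{Var}F\le\sum_i\mathbb E(F-F_{-i})^2$, where $F_{-i}$ omits observation $i$. Also, under any law of $U$ with finite mean,
$$\begin{aligned}\operatorname{Cov}(\mathbb I[U\ge t],U)&=\mathbb P(U<t)\,\mathbb E(U-t)_++\mathbb P(U\ge t)\,\mathbb E(t-U)_+\\&\ge\min\{\mathbb E(U-t)_+,\ \mathbb E(t-U)_+\}.\end{aligned}\tag7$$

Call $(\delta,w)$ *admissible* if either $w\equiv1$ and $\delta\le\sqrt2$, or else $\delta\le1/(32K^2)$ and $\log w$ is $1/(16K\delta)$-Lipschitz. Define $J_0=\{t\in J:m\eta\varphi(t)\ge1\}$ and
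$$A=\int w\varphi\,d\psi,\qquad A_0=\int_{J_0}w\varphi\,d\psi,\qquad B=\int w(u)^2\varphi(u)e^{-|u|/(4K)}du.$$

**Lemma 1.** *There is $\Lambda=K^C$ such that, if $(\delta,w)$ is admissible, $\delta/4\le\rho\le\delta$ and $\eta\le\delta/(64K)$, then*
$$\|g\|\le\Lambda\delta A,\qquad\theta^{*\top}g\ge\delta^2A_0/\Lambda-\Lambda\eta\delta A,\qquad\mathbb E\|G-g\|^2\le\Lambda dB/m.$$

*Proof.* For a unit vector $v$, let $R_v$ be the norm of the projection of $X$ on a plane containing $\theta^*$ and $v$. Put $Q=1+\max(R_a,R_v)$. Then $|v^\top X|\le Q$ and $|\underline T-U|\le\delta Q$. Assumption 1(i) gives
$$f(u)\,\mathbb E[e^{Q/(2K)}\mid U=u]\lesssim\varphi(u)e^{-|u|/(4K)}.\tag8$$

**Step I: Upper bounds.** We show that every variable $W$ with $|W|\le Q$ satisfies
$$\sum_bw_bp_b|\operatorname{Cov}_b(\psi(U),W)|\lesssim\delta A.\tag9$$
If $\delta>1/(32K^2)$, then $w\equiv1$ and $A\ge1/K$, so this follows from $\mathbb EQ\lesssim1$.

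Otherwise fix $t$, and let $D=\mathbb I[U\ge t]-\mathbb I[\underline T\ge t]$ and $\zeta(x)=e^{-|x-t|/(8K\delta)}$. Since $\underline T$ is constant on bins,
$$|\operatorname{Cov}_b(\mathbb I[U\ge t],W)|=|\operatorname{Cov}_b(D,W)|\le\mathbb E[D^2/\zeta(\underline T)+\zeta(\underline T)W^2\mid b].$$
If $D\ne0$, then $|\underline T-t|\le\delta Q$, and so $\zeta(\underline T)^{-2}\le e^{Q/(4K)}$. The integrand is therefore $\lesssim\zeta(\underline T)e^{Q/(4K)}$. Admissibility gives
$$w(\underline T)\zeta(\underline T)\le w(t)\zeta(\underline T)^{1/2}\le w(t)\zeta(U)^{1/2}e^{Q/(16K)}.$$
By (8) and $K\le1/(32K\delta)$,
$$\sum_bw_bp_b|\operatorname{Cov}_b(\mathbb I[U\ge t],W)|\lesssim w(t)\int\varphi(u)e^{-|u-t|/(16K\delta)}du\lesssim\delta\,w(t)\varphi(t).$$
Integrating against $d\psi(t)$ proves (9). Taking $W=v^\top X$ with $v\perp a$ bounds $\|g\|$.

**Step II: Alignment.** Let $\gamma=a^\top\theta^*\ge0$ and $s=\sqrt{1-\gamma^2}$, so that $\rho/\sqrt2\le s\le\rho$. We have $\theta^{*\top}P_aX=U-\gamma T$. By (9) with $W=(T-\underline T)/\eta$, the contribution of $\gamma T$ to $\theta^{*\top}g$ is $\lesssim\eta\delta A$ in absolute value. The contribution of $U$ is
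$$\int\sum_bw_bq_b\operatorname{Cov}_b(\mathbb I[U\ge t],U)\,d\psi(t),$$
in which every term is nonnegative.

Fix $t\in J_0$. In the plane of $a$ and $\theta^*$, choose orthonormal coordinates $(T,V)$ with $U=\gamma T+sV$. Let $(t_0,v_0)$ be the center of the disc in Assumption 1(ii). Then $t=\gamma t_0+sv_0$ and $|t_0-t|\le K\delta$.

Since $\eta\le s/(8K)$, at least $s/(4K\eta)$ bins lie inside $|T-t_0|\le s/(4K)$. In each of them, the two rectangles $V-v_0\in\pm[1/(2K),3/(4K)]$ lie in the disc. Each rectangle has probability at least $\varphi(t)\eta/(4K^2)$, and on them $\pm(U-t)\ge s/(4K)$. Thus (7) gives
$$p_b\operatorname{Cov}_b(\mathbb I[U\ge t],U)\gtrsim\varphi(t)\eta s.$$
For these bins $mp_b\gtrsim1$, so $q_b\gtrsim p_b$ by (5). Also $|b\eta-t|\le2K\delta$, so $w_b\ge w(t)/2$. The inner sum is therefore $\gtrsim\delta^2w(t)\varphi(t)$. Integrating over $J_0$ gives the second claim.

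**Step III: Variance.** Given the bin and $N\ge1$, we have $\mathbb E\|X-\bar X\|^2\le2\mathbb E[\|X\|^2\mid b]$. By (6) and Efron–Stein,
$$m\,\mathbb E\|G-g\|^2\le2\,\mathbb E[w(\underline T)^2\|X\|^2].$$
Now use $w(\underline T)^2\le w(U)^2e^{Q/(8K)}$, and apply (8) with $v$ equal to each coordinate vector. ∎

**Lemma 2.** *Let $(\delta,w)$ be admissible, and suppose $\|a-\theta^*\|\le\delta$,*
$$A_0\ge A/(2K)>0,\qquad m\ge\epsilon^{-5}dB/(\delta A)^2.$$
*Then $\mathrm{Halve}(a,\delta,w,m,r)$ is within $\delta/2$ of $\theta^*$ with probability at least $1-Me^{-r/4}$.*

*Proof.* Consider a step with $\delta/4\le\rho\le\delta$, and condition on the past. By Lemma 1 and Chebyshev's inequality, each copy of $G$ is within $\epsilon^2\delta A/3$ of $g$ with probability at least $1-9\Lambda\epsilon\ge0.9$. By Hoeffding's inequality, more than half of the copies are this close, except with probability $e^{-r/4}$.

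In that case the selected ball has radius at most $2\epsilon^2\delta A/3$ and contains one of these copies. So $\|\bar G-g\|\le\epsilon^2\delta A$. Since $\bar G-g\perp a$, also $|\theta^{*\top}(\bar G-g)|\le\epsilon^2\delta^2A$. For $C_0$ large,
$$\frac{\theta^{*\top}\bar G}{\|\bar G\|}\ge\frac{\delta^2A\{1/(2K\Lambda)-2\Lambda\epsilon^2\}}{2\Lambda\delta A}\ge\epsilon\delta.$$
Because $\bar G\perp a$, normalizing the update is the same as projecting it on the unit ball. The new squared distance is therefore at most
$$\rho^2-2\epsilon^3\delta^2+\epsilon^4\delta^2\le\rho^2-\epsilon^3\delta^2.$$
If instead $\rho<\delta/4$, the new distance is at most $\rho+\epsilon^2\delta\le\delta/2$. So, unless a step fails, the distance falls below $\delta/4$ within $M$ steps and never again exceeds $\delta/2$. ∎

From now on $C_0$ is fixed, so powers of $\epsilon$ are absorbed in $\lesssim$.

*Proof of Theorem 1.* Running $L$ stages takes $\lesssim d\sum_{k<L}4^k2^{L-k}\lesssim d4^L$ observations. Maximality of $L$ gives $2^{-L}\lesssim\sqrt{d/n}$. Since the error never exceeds $2$, we may assume that $x\le2^L\le\sqrt n$ and that $n$ exceeds any fixed power of $K$.

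By (7) and the assumptions, $\operatorname{Cov}(\psi(U),U)\gtrsim\int_J\varphi\,d\psi\gtrsim1$. The variables $(Y_{2i}-Y_{2i-1})(U_{2i}-U_{2i-1})$ have twice this mean, and sub-exponential norm $\lesssim1$. By Bernstein's inequality, $a_0^\top\theta^*>0$ except with probability $e^{-n/K^C}\le e^{-x}$. On this event $\|a_0-\theta^*\|\le\delta_0$.

For $w\equiv1$ we have $1/K\le A\le1$ and $B\le8K$. Each stage has $m\eta\ge2K$, so $A_0\ge1/K-1/(2K)$. Lemma 2 applies. Given success of the earlier stages, stage $j$ fails with probability at most $M\exp(-M2^{L-j}/4)\le\exp(-2^{L-j})$.

Choose $k$ with $2^{L-k}\le x<2^{L-k+1}$. Stages $0,\dots,k-1$ all succeed except with probability $2e^{-x}$. Whatever happens afterwards, the later stages move the iterate by at most $2M\epsilon^2\delta_k$. The final error is thus $\lesssim\delta_k\lesssim x\sqrt{d/n}$.

Each observation enters one sort and $O(d)$ arithmetic operations. Selecting $\bar G$ costs $O(r^2d)$ per step, for a total of $O(M^34^Ld)=O(n)$. ∎

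### A.2 Proof of Theorem 2

The bounds are trivial unless $n\ge\ell^{C_2}d$ for a constant $C_2$ much larger than $C_1$. So we may assume that $n$ is large, that it exceeds any fixed power of $K$, and that $h\le\ell^{-4}$ throughout. There are at most $1+\log_2n$ rounds, so the data suffice for $C_1$ large. Below, the constants in $\lesssim$ do not depend on $C_1$.

We show by induction that $\|a-\theta^*\|\le\delta$. By Theorem 1, this holds initially except with probability $O(n^{-2})$. Fix a round, condition on the past, and write
$$\varphi_j=\varphi(jh),\qquad\Delta_j=\psi((j+1)h)-\psi(jh),\qquad\Delta_j'=\psi((j+4)h)-\psi((j-3)h).$$

**Step I: The estimated increments.** By (8),
$$\mathbb P(|T-U|>h/4)\le\mathbb P(R_a>\ell^2/4)\le n^{-4}.\tag{10}$$
Assumption 1 gives $f\asymp\varphi$ on $J$. For eligible $j$, cells $j\pm2$ therefore have probability $\asymp h\varphi_j$, up to an additive $n^{-4}$.

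Apply Chernoff's bound to the counts, (10) to each observation, and Hoeffding's inequality to the responses given the covariates. Except with probability $O(n^{-2})$, every eligible $j$ satisfies
$$\hat N_j\lesssim mh\varphi_j+\log n,\qquad mh\varphi_j\lesssim\hat N_j+\log n,\tag{11}$$
and, when $\hat N_j\ge1$,
$$\Delta_j-(8\log n/\hat N_j)^{1/2}\le\hat D_j\le\Delta_j'+(8\log n/\hat N_j)^{1/2}.\tag{12}$$
For $j\in\mathcal S$ we have $\hat N_j\ge\hat N_j\hat D_j^2\ge\Gamma$. Consequently
$$\hat N_j\asymp mh\varphi_j,\qquad\Delta_j/2\le\hat D_j\le2\Delta_j',\qquad\hat D_j\ge n^{-1/2}.\tag{13}$$

**Step II: A round that continues halves the error bound.** Let $\Sigma=\sum_{j\in\mathcal S}\hat D_j^2\varphi_j$. Since the round did not stop, $mh\Sigma\gtrsim\Gamma d$. The function $\log w$ is $1/h$-Lipschitz, so $(\delta,w)$ is admissible.

If $j\in\mathcal S$ and $|t-jh|<1/(2K)$, then $t\in J$ and $m\eta\varphi(t)\gtrsim\Gamma/\ell^2$. Hence $t\in J_0$ for $C_1$ large. By (13), the $j$th summand of $w$ contributes at least $c\hat D_j^2\varphi_j$ to $A_0$, from the interval $((j-3)h,(j+4)h]$ alone. Its contribution to $A-A_0$ is at most
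$$\hat D_j\varphi_je^{-1/(4Kh)}\le\hat D_j\varphi_j/n,$$
which is smaller. Thus $A\le2A_0$ and $A\ge c\Sigma$.

Next, $w(t)\varphi(t)^{1/2}\le\sum_{j\in\mathcal S}\hat D_j\varphi_j^{1/2}e^{-|t-jh|/(2h)}$, so Cauchy–Schwarz gives $B\le Ch\Sigma$. Therefore
$$\frac{\epsilon^{-5}dB}{(\delta A)^2}\lesssim\frac{\ell^4d}{h\Sigma}\lesssim\frac{\ell^4m}\Gamma.$$
For $C_1$ large, Lemma 2 applies, with failure probability at most $Mn^{-4}$. This completes the induction and proves $\rho\le\Gamma\sqrt{d/n}$.

**Step III: Stopping certifies accuracy.** Suppose the algorithm stops in step 3. By (13), $\sum_{j\in\mathcal S}mh\varphi_j\Delta_j^2\lesssim\Gamma d$. For eligible $j\notin\mathcal S$, (12) gives $\hat N_j\Delta_j^2\le4\Gamma$. By (11), $mh\varphi_j\Delta_j^2\lesssim\Gamma$, which also implies
$$h\varphi_j\Delta_j^2\lesssim\Delta_j(h\Gamma/m)^{1/2}.$$
Since $\sum_j\Delta_j\le1$, we obtain, over eligible $j$,
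$$\max_jh\varphi_j\Delta_j^2\le\ell^C\frac dn,\qquad\sum_jh\varphi_j\Delta_j^2\le\ell^C\Big(\frac dn+\sqrt{\frac hn}\Big).\tag{14}$$
These bounds are immediate if the algorithm instead stops because $h\le1/n$.

For $t\in J^-\cap[jh,(j+1)h)$, the indices $j-1,j,j+1$ are eligible and
$$\psi(t+h)-\psi(t-h)\le\Delta_{j-1}+\Delta_j+\Delta_{j+1}.$$
As $\rho\le h$, the first bound in (14) proves (2). The same inequality, with (10) and $f\lesssim\varphi$, gives
$$\mathcal R(\psi,\hat\theta)\le\ell^C\big(d/n+\sqrt{h/n}\big)+\mathbb P(U\notin J^-).$$
Under the additional Lipschitz condition, the last term can be replaced by $K^2h^2\le\ell^Cd/n$. Moreover,
$$\sqrt{h/n}\le\ell^C(d/n)^{1/4}(n^{-2/3})^{3/4}\le\ell^C(d/n+n^{-2/3}).$$

Finally, we use the following standard bound (Koltchinskii, 2011, Section 5.1). Consider a convex class of $[0,1]$-valued functions whose $L_2$ entropy at scale $x$ is at most $C/x$ under every probability measure. For responses in $[0,1]$, least squares has risk within $C(n^{-2/3}+y/n)$ of the best in the class, with probability at least $1-e^{-y}$. The nondecreasing functions form such a class (van der Vaart and Wellner, 1996, Theorem 2.7.5). Taking $y=2\log n$ on the last third proves (3). The total failure probability is $O(n^{-2}\log n)\le1/n$. ∎

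### A.3 Proof of Theorem 3

In this subsection constants may depend on the distribution. Let $\chi=\psi'/\sigma$ and $\Phi(\mu)=2\arcsin\sqrt\mu$. Then $\Phi\circ\psi$ is absolutely continuous with derivative $\chi\in L_2(\mathbb R)$. Let $\chi^*(u)$ be the supremum of the averages of $\chi$ over intervals containing $u$. Since $f$ is bounded, the Hardy–Littlewood theorem gives $\mathbb E\chi^*(U)^2<\infty$.

We have $\mathcal I=\mathbb E[\chi(U)^2\operatorname{Cov}(X\mid U)]$. Its null space is the span of $\theta^*$, because $X$ has a density and $\chi(U)>0$ with positive probability.

With probability tending to one, the first half of the data has three properties:

- $\rho\le n^{-1/3}$.
- Every cell of probability at least $n^{-1/5}$ contains at least $n^{3/4}$ observations.
- In every cell with that many observations, $\hat\mu_j$ is within $\nu$ of the cell's population mean.

Fix any sequence of outcomes with these properties. Uniformly on the support, $|T-U|+|\underline T-U|=o(h)$. Below, $w,\hat\sigma,\mu^\pm$ are evaluated at $\underline T$, and $\omega=w\hat\sigma$.

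**Step I: The weights.** Wherever $\mu^\pm$ are defined, monotonicity gives, for all $u$ between $\underline T$ and $U$,
$$\psi(U-4h)-2\nu\le\mu^-\le\psi(u)\le\mu^+\le\psi(U+4h)+2\nu.\tag{15}$$
In particular $\sigma(u)\le\hat\sigma$. We have $\Phi'\ge1/\hat\sigma$ on $[\mu^-,\mu^+]$, and $\Phi$ is $1/2$-Hölder. Since $\sqrt\nu=o(h)$,
$$0\le\omega\le\frac{\Phi(\mu^+)-\Phi(\mu^-)}{4h}\le\frac1{4h}\int_{U-4h}^{U+4h}\chi+o(1)\le C\{1+\chi^*(U)\}.\tag{16}$$

Almost surely, $U$ is a Lebesgue point of $f$, $f(U)>0$, and $\psi$ is differentiable at $U$. At such a point, each of the two cells defining $\mu^\pm$ has probability $(1+o(1))hf(U)$. The mean of the true index in that cell is the cell's midpoint plus $o(h)$. Hence $\mu^\pm$ are eventually defined, and $\mu^+-\mu^-=4h\psi'(U)+o(h)$.

It follows that $w\to\chi(U)/\sigma(U)$ and $\hat\sigma\to\sigma(U)$ where $\sigma(U)>0$. Where $\sigma(U)=0$, the link is almost surely constant near $U$, and (16) gives $\omega\to0$. In both cases $\omega\to\chi(U)$.

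**Step II: The bins.** There are $O(1/\eta)$ bins of positive probability, and $m\eta\to\infty$. So the bin $b$ containing $X$ has $mp_b\to\infty$ in probability, and $q_b/p_b\to1$ by (5).

Let $\xi=\mathbb E[X\mid U]$ and $\xi_n=\mathbb E[X\mid\underline T]$. We claim that $\xi_n\to\xi$ in $L_1$. Approximating $\xi$ by a uniformly continuous function of $U$ shows that $\mathbb E[\xi\mid\underline T]\to\xi$.

For the remainder, let $F(x)$ be $x-\xi(x)$ times the density of $X$. Its integral over any slab normal to $\theta^*$ is zero. Choose rotations $O_n\to I_d$ with $O_n\theta^*=a$. A change of variables gives
$$\mathbb E\big\|\mathbb E[X-\xi\mid\underline T]\big\|=\sum_b\Big\|\int_bF\Big\|\le\|F\circ O_n-F\|_{L_1}\to0,$$
because rotations act continuously on $L_1$. This proves the claim.

**Step III: The mean.** Let $D_n$ be the difference quotient of $\psi$ between $\underline T$ and $U$. By (4),
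$$g=\mathbb E\Big[\frac{q_b}{p_b}\,wD_n\,P_a(X-\xi_n)\,(U-\underline T)\Big].$$
By (15) and $\psi'=\sigma\chi$, we have $0\le wD_n\le\omega\chi^*(U)$, which has an integrable envelope by (16). Step I gives $wD_n\to\chi(U)^2$ almost surely. Since $U-\underline T=X^\top(\theta^*-a)+O(\eta)$, dominated convergence yields
$$g=(\mathcal I+o(1))(\theta^*-a)+O(\eta).\tag{17}$$

**Step IV: The fluctuation.** Let $\bar S^*$ be the average of $S^*$ over the second half. By (6) and Efron–Stein,
$$m\,\mathbb E\|G-g-\bar S^*\|^2\le\mathbb E\|\Xi-S^*\|^2.$$
By (15), in a bin with nonzero weight, two independent responses differ with conditional probability at most $2\hat\sigma^2$. Jensen's inequality and boundedness of $X$ then give
$$\mathbb E[\|\Xi-S^*\|^2\mid X]\le C\{\omega^2+\chi(U)^2\}.$$
The right side has an integrable envelope, and tends to zero where $\sigma(U)=0$.

Every subsequence has a further subsequence on which the limits in Step II hold almost surely. Along it, given $X$ with $\sigma(U)>0$, the weight converges to its finite limit, while $N\to\infty$, $\bar X\to\xi$ and $\bar Y\to\psi(U)$ in probability. By bounded convergence, the left side tends to zero there too. Dominated convergence now gives
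$$G=g+\bar S^*+o_{\mathbb P}(n^{-1/2}).\tag{18}$$

**Step V: Conclusion.** As in (4),
$$\mathbb E\hat{\mathcal I}=\mathbb E\Big[\frac{q_b}{p_b}\,\omega^2P_a(X-\xi_n)(X-\xi_n)^\top P_a\Big]\to\mathcal I.$$
Since $\omega\le\pi/(4h)$, Efron–Stein bounds the variance of each entry by $C/(mh^4)\to0$. Also $\hat{\mathcal I}a=0$. So $\hat{\mathcal I}$ has rank $d-1$ with probability tending to one, and $\hat{\mathcal I}^+\to\mathcal I^+$ in probability.

We have $\mathcal I^+\mathcal I(\theta^*-a)=\theta^*-a+O(\rho^2)$. Thus (17) and (18) give
$$\tilde\theta-\theta^*=\mathcal I^+\bar S^*+o_{\mathbb P}(\rho+n^{-1/2}).$$
The sequence of first-half outcomes was arbitrary, so this holds unconditionally. By Theorem 1, $\rho=O_{\mathbb P}(n^{-1/2})$. Average over the two halves. The leading term is orthogonal to $\theta^*$, so normalization changes the average by $o_{\mathbb P}(n^{-1/2})$. The central limit theorem completes the proof. ∎

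### A.4 Proof of Theorem 4

Fix a small $\kappa>0$. The constants $c,C$ below do not depend on it. Let $X=(U,Z)$ have independent coordinates, with $U$ uniform on $[-1,1]$. With probability $\kappa^3$, draw $Z$ uniformly from $[-1,1]$, and otherwise from $[-\kappa^3,\kappa^3]$. Let $\psi(u)=1/2+u/4$ on $[-2,2]$. Both assumptions hold with $\varphi\equiv1$, $J=[-1/2,1/2]$, and $K$ depending only on $\kappa$.

Put $\tau=\kappa n^{-1/3}$, so that $n\tau^2=\kappa^3/\tau$, and define the stripes
$$\mathcal U=\big([0,\tau]+(\tau/\kappa)\mathbb Z\big)\cap[-1/2,1/2].$$
Let $Y=\psi(U)+\xi$. The noise $\xi$ equals $\pm1/4$ with equal probability if $U\in\mathcal U$ and $|Z|>1/2$, and is zero otherwise. Among directions proportional to $(1,\vartheta)$, least squares maximizes
$$H(\vartheta)=\sum_i\xi_i^2-\min_F\sum_i\{Y_i-F(U_i+\vartheta Z_i)\}^2.$$

**Step I: Directions near the truth.** For $F,F_0\in[0,1]$,
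$$(y-F_0)^2-(y-F)^2=2\int_0^1(y-\mu)(\mathbb I[F>\mu]-\mathbb I[F_0>\mu])\,d\mu.$$
Hence $\sup_{|\vartheta|\le\tau}H(\vartheta)\le\int_{-1}^1\Omega(u)\,du+\Omega(-1)+\Omega(1)$, where
$$\Omega(u)=\sup_{|\vartheta|\le\tau,\ |t|\le1+\tau}\ \sum_i\{Y_i-\psi(u)\}\big(\mathbb I[U_i+\vartheta Z_i>t]-\mathbb I[U_i>u]\big)\ge0.$$
Here each level $\mu$ outside $[\psi(-1),\psi(1)]$ has been bounded by the nearest endpoint.

Let $x=|t-u|$ and $x_0=\operatorname{dist}(u,\mathcal U)$. The two indicators differ only if $|U_i-u|\le x+\tau$. Noise-free summands are nonpositive, so the sum is nonpositive if $x+\tau<x_0$. If $x\ge4\tau$, its mean is at most $-cnx^2$.

For $y=4\tau,8\tau,\dots$ up to $8$, let $W_y$ be the supremum of the absolute centered sum over $x\le y$. The summands form a VC-subgraph class of bounded dimension, with envelope $(|\xi|+y)\mathbb I[|U-u|\le2y]$. For such classes, the second moment of the supremum is at most $Cn$ times that of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). So
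$$\mathbb EW_y^2\le Cn(\kappa^3y+y^3).$$
On the shell $y/2<x\le y$ with $y\ge8\tau$, the sum is at most $W_y-cny^2\le CW_y^2/(ny^2)$. On $x\le4\tau$ it is at most $W_{4\tau}$, whose mean is at most $C(\kappa^3/\tau+1)$. Summing over the shells with $y\ge x_0-\tau$ gives
$$\mathbb E\Omega(u)\le C\kappa^3/(x_0+\tau)+C.$$
There are $O(\kappa/\tau)$ periods, and the first term integrates to at most $C\kappa^3\log(1/\kappa)$ over each. Thus
$$\mathbb E\sup_{|\vartheta|\le\tau}H(\vartheta)_+\le C\kappa\log(1/\kappa)\,n\tau^2+O(\log n).\tag{19}$$

**Step II: A wrong direction.** Take $\vartheta=2\tau/\kappa$ and $T=U+\vartheta Z$. For large $n$, given $T=t\in[-1/4,1/4]$, the variable $Z$ has its marginal law. As $Z$ crosses $[1/2,1]$ or $[-1,-1/2]$, the index $U$ crosses exactly one period. So $\mathbb P(\xi\ne0\mid T=t)=\kappa^4/2$.

Partition the $T$-axis into cells of width $\tau'=c_0\kappa^{1/3}\tau$. Let $t_j$ be the midpoint of cell $j$, and let $E_j$ be the sum of the noise in it. The function $F$ equal to $\psi(t_j)+(\tau'/8)\operatorname{sign}E_j$ on cell $j$ is nondecreasing on the range of $T$. It gives
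$$H(\vartheta)\ge\frac{\tau'}4\sum_j|E_j|+2\sum_i\xi_i\{\psi(t_{j(i)})-\psi(U_i)\}-C\sum_i(\tau'^2+\vartheta^2Z_i^2),$$
where $j(i)$ is the cell of observation $i$.

The middle term is centered and is $o_{\mathbb P}(n\tau^2)$. Since $\mathbb EZ^2\le\kappa^3$, the last sum is at most $\{c_0^2\kappa^{2/3}+4\kappa+o_{\mathbb P}(1)\}n\tau^2$.

Each cell inside $[-1/4,1/4]$ has $\mathbb E|E_j|\ge c(n\tau'\kappa^4)^{1/2}$ for large $n$, by comparing second and fourth moments. Efron–Stein gives $\operatorname{Var}\sum_j|E_j|\le Cn$. The first term is therefore at least $\{c\sqrt{c_0}\,\kappa^{2/3}-o_{\mathbb P}(1)\}n\tau^2$.

Choosing $c_0$ and then $\kappa$ small yields $H(2\tau/\kappa)\ge c\kappa^{2/3}n\tau^2$ with probability tending to one. By (19) and Markov's inequality, some $|\vartheta|\le\tau$ does this well with probability at most $C\kappa^{1/3}\log(1/\kappa)+o(1)$, which is below $1/5$ for small $\kappa$. Outside these two exceptional events, every minimizer is at distance at least $\tau/2$ from $\theta^*$. ∎

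### A.5 Verification of Remark 1

**(a)** Each $p_v$ is isotropic log-concave. It therefore satisfies $p_v(y)\le Ce^{-c\|y\|}$, and $p_v\ge c$ on a disc of radius $c$ about the origin (Lovász and Vempala, 2007; Kim and Samworth, 2016).

Take $\varphi\equiv1$, and let $J$ be the interval between the $\lambda/8$ and $1-\lambda/8$ quantiles of $U$. Then $\lambda\le\lambda/4+(\int_Jd\psi)^2$, which gives Assumption 2.

For $t\in J$ with $t\ge0$, the half-plane $u\ge t+c\lambda$ has probability at least $\lambda/16$. By the upper bound on $p_v$, it contains a point of norm $O(\log(2/\lambda))$ at which $p_v\ge c\lambda^2$. Log-concavity extends this lower bound to the convex hull of that point and the central disc. The hull contains a disc of radius $c\lambda/\log(2/\lambda)$ centered on the line $u=t$. The case $t<0$ is symmetric.

**(b)** Here constants may depend on $\lambda$ and on the Hessian bounds. These bounds pass to marginals, by the Brascamp–Lieb inequality and differentiation under the integral. Hence $\log f$ has its mode at $O(1)$ and second derivative between two negative constants. The conditional density of $v^\top X$ given $U=u$ lies between two Gaussian curves of constant heights and widths, centered at its mode $z(u)=O(1+|u|)$.

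Let $J=[-R,R]$ with $R=C\sqrt{\log n}$, and let $K=C'R$ for $C'$ large. Set $\varphi=f/\max f$ on $J$, extended by its endpoint values. Then $\log\varphi$ is $K$-Lipschitz. Condition (i) follows from the Gaussian upper bounds and the decay of $f$ outside $J$. Condition (ii) holds at the center $(t,z(t))$, where $\|\nabla\log p_v\|=O(R)$. As in (a), the link increases by a constant on a bounded interval, on which $\varphi$ is bounded below. Finally, $\mathbb P(U\notin J^-)\le1/n$ for $C$ large.

Multiplying either design density by a function between two positive constants changes all these densities and tail probabilities by constant factors only. ∎
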